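\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\DeclareMathOperator{\med}{med}

\begin{document}
\title{The Price of Fixed Thresholds in\\ Cash-Flow Based Inventory Management}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A firm that pays more interest on loans than it earns on deposits maximizes its expected terminal wealth with two order-up-to thresholds per period, both of which vary with its net worth. Katehakis, Melamed and Shi proposed two myopic policies whose thresholds do not depend on net worth. We determine how far such policies can be improved. Let $\rho$ be the ratio of the loan and deposit compounding factors over the periods after the first, and measure a policy by its expected gain over not trading. For every horizon of at least two periods and every $\varepsilon>0$, we construct an instance with uniform demands on which no fixed thresholds secure the fraction $4\rho/(1+\rho)^2+\varepsilon$ of the optimal gain at all initial net worths. The constant is exact for demands with increasing failure rate, provided that stock can be sold back or leftovers never exceed the next target: an explicit pair of newsvendor fractiles attains it. Under the same conditions, the exact guarantee of the second myopic policy is $1-(\rho-1)^2$ for $\rho<2$. For $\rho>2$ both myopic policies can lose money. Finally, with selling back, increasing failure rate and bounded $\rho$, the worst-case relative loss of the best menu of $k$ threshold pairs per period is of exact order $(\rho-1)^2/k$.
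\end{abstract}

\section{Introduction}

A small firm usually borrows at a much higher rate than it earns on idle cash. This gap affects its orders in two ways. First, a unit bought on credit costs more than a unit bought with cash. Second, a poor selling season may leave a debt that compounds at the loan rate, whereas the proceeds of a good season may compound only at the deposit rate. The second effect makes even a risk-neutral firm cautious, to a degree that depends on its net worth.

Katehakis, Melamed and Shi \cite{KMS}, henceforth KMS, study this problem with lost sales and a finite horizon. Their optimal policy has two thresholds $\alpha_n\le\beta_n$ in period $n$. A poor firm borrows to stock $\alpha_n$ units, a rich firm stocks $\beta_n$ units and deposits the rest, and a firm in between spends what it has. The thresholds are themselves functions of net worth. KMS therefore propose two myopic policies, (I) and (II), with \emph{fixed} thresholds, that is, thresholds that do not depend on net worth. They also bound the optimal value by that of a firm which may sell stock back to its supplier. In their experiments with uniform demand, policy (II) is within $0.3\%$ of optimal. They give no performance guarantee.

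The main contribution of this paper is the exact limit of fixed thresholds. Let $i_n<\ell_n$ be the deposit and loan rates in periods $n=1,\dots,N$, where $N\ge2$, and put
\[
\rho=\prod_{n=2}^N\frac{1+\ell_n}{1+i_n},\qquad K(\rho)=\frac{4\rho}{(1+\rho)^2}=1-\Big(\frac{\rho-1}{\rho+1}\Big)^2 .
\]
The \emph{gain} of a policy is its expected terminal wealth minus that of never trading. A guarantee is a fraction of the optimal gain that is secured at every initial net worth. Our results are as follows.

\begin{enumerate}
\item[a)] Fixed thresholds cannot guarantee more than $K(\rho)$ in the worst case, even if they are chosen with knowledge of all future data and all demands are uniform (Theorem~\ref{thm:limit}). This holds with or without selling back. It persists for stationary costs and positive net worth if the holding cost may be large (Theorem~\ref{thm:stat}).
\item[b)] For demands with increasing failure rate (IFR), one change to policy (II) attains $K(\rho)$ when stock can be sold back or leftovers never exceed the next target. Under the same conditions, the exact guarantee of policy (II) itself is $1-(\rho-1)^2$ for $\rho<2$ (Theorems~\ref{thm:sell}--\ref{thm:limit}). So for small spreads its worst-case loss can be divided by about four, and by no more.
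\item[c)] Without selling back, fixed thresholds still guarantee $1/\rho$ if the data are stationary, demand is IFR, and the salvage value is at least the unit cost less the holding cost (Theorem~\ref{thm:carry}).
\item[d)] Limited dependence on net worth helps slowly. A menu of $k$ threshold pairs per period has worst-case relative loss at least $(\rho-1)^2/(4\rho^2k)$. With IFR demand and selling back, this is tight within a factor $16\rho$ (Theorem~\ref{thm:menu}).
\end{enumerate}

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} states the model. Sections~\ref{sec:single} and~\ref{sec:multi} develop the guarantees, for one period and then for many. Section~\ref{sec:worst} constructs the instances that match them. Section~\ref{sec:num} evaluates the constants, Section~\ref{sec:ext} treats three extensions, and Section~\ref{sec:conc} concludes. The appendix contains the proofs.

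\section{Literature Review}\label{sec:lit}

Three strands of research bear on our question. The first concerns dynamic inventory control with cash flows. Chao, Chen and Wang \cite{CCW} treat a self-financing retailer, and Gong, Chao and Simchi-Levi \cite{GCS} allow short-term loans. Luo and Shang \cite{LS} derive a myopic policy from a simplified trade-credit model, and Chen and Rossi \cite{CR} propose a policy for a cash-constrained firm with fixed ordering costs. The closest work is KMS, from which we take the model, the myopic policies and the selling-back relaxation. In this strand, simple policies have been assessed numerically. We know of no earlier worst-case ratio for fixed thresholds in the model of KMS.

The second strand concerns attitudes to risk. Froot, Scharfstein and Stein \cite{FSS} explain how costly external finance makes a firm act as if it were risk averse. Risk aversion lowers the newsvendor's order \cite{EGS} and makes dynamic base-stock levels depend on wealth \cite{CSSS}. Our first construction reduces, in a limit, to a loss-averse newsvendor of the kind studied by Wang and Webster \cite{WW}. Utilities with a bounded ratio of marginal values, which arise here from the interest rates, underlie the almost stochastic dominance of Leshno and Levy \cite{LL}.

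The third strand gives guarantees for simple policies without financing. Veinott \cite{V} shows that myopic levels are optimal when leftovers never exceed the next level, and we use a condition of the same kind. Levi et al.\ \cite{LPRS} give constant-factor policies for stochastic inventory control, and Hu \cite{Hu} gives a tight constant for base-stock policies in a lost-sales system. Those results concern additive costs, whereas here each period's profit changes the rates that apply later.

Two of our tools are classical. Using expected sales as the variable is the total time on test transform \cite{BC}. The number $K(\rho)$ is the reciprocal of the Kantorovich constant, and it comes from the same balancing of two quadratics that gives the best fixed step in gradient descent.

\section{Model Formulation}\label{sec:model}

In period $n=1,\dots,N$, the unit cost is $c_n>0$, the price is $p_n$, and the interest rates are $0\le i_n<\ell_n$. For $n<N$ a leftover unit incurs the holding cost $h_n\ge0$, so its book value is $s_n=c_{n+1}-h_n$. In the last period it has the salvage value $s_N=s$. We assume $N\ge2$ and
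\[
s_n<c_n(1+i_n)<c_n(1+\ell_n)<p_n .
\]
The demands $D_n\ge0$ are independent, with finite means and distribution functions $F_n$, and $\bar F_n=1-F_n$. A demand is \emph{IFR} if it has a density $f$ and $f/\bar F$ is nondecreasing where $\bar F>0$. Its quantile function is then continuous on $(0,1)$.

Let $x_n$ be the inventory at the start of period $n$, with $x_1=0$. Let $w_n$ be the net worth, that is, cash plus $c_nx_n$. In the notation of KMS, $w_n=c_n\xi_n$. Put
\[
\phi_n(v)=\min\{(1+i_n)v,(1+\ell_n)v\},\qquad R_n(z,d)=p_n\min\{z,d\}+s_n(z-d)^+ .
\]
If the firm brings its stock to $z_n$, then
\[
w_{n+1}=\phi_n(w_n-c_nz_n)+R_n(z_n,D_n),\qquad x_{n+1}=(z_n-D_n)^+ .
\]
The firm maximizes $\bE w_{N+1}$. The \emph{carry-over model}, which is the basic model of KMS, requires $z_n\ge x_n$. Their \emph{selling-back model} requires only $z_n\ge0$.

For $r\in[1+i_n,1+\ell_n]$, define the underage cost $u_n^r=p_n-c_nr$, the overage cost $o_n^r=c_nr-s_n$, and the profit
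\[
g_n^r(z,d)=u_n^r\min\{z,d\}-o_n^r(z-d)^+ .
\]
Since $\phi_n(v)\le rv$,
\begin{equation}\label{eq:lin}
w_{n+1}\le rw_n+g_n^r(z_n,D_n).
\end{equation}
We say that $r$ \emph{supports} the stock $z_n$ if equality holds. This means $r=1+\ell_n$ when the firm borrows, $r=1+i_n$ when it deposits, and any $r$ when it does neither. The slopes of $\phi_n$ also give
\begin{equation}\label{eq:sandwich}
g_n^{1+\ell_n}(z_n,D_n)\le w_{n+1}-\phi_n(w_n)\le g_n^{1+i_n}(z_n,D_n)\le p_nD_n .
\end{equation}

For $0\le n\le N$ put
\[
b_n=\prod_{j>n}(1+i_j),\qquad \rho_n=\prod_{j>n}\frac{1+\ell_j}{1+i_j},\qquad B_{n+1}(w)=b_n\min\{w,\rho_nw\}.
\]
Then $\rho=\rho_1$ and $B_n=B_{n+1}\circ\phi_n$. A firm that starts with $w_1=w$ and never trades ends with $B_1(w)$. The gain of a policy $\pi$ is
\[
\Pi^\pi(w)=\bE w_{N+1}-B_1(w).
\]
The optimal gains in the carry-over and selling-back models satisfy $0\le\Pi^C\le\Pi^S$. A policy \emph{guarantees} $\theta$ if, for every real $w$, its gain is at least $\theta$ times the optimal gain in the model considered.

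A threshold pair $0\le\alpha_n\le\beta_n$ defines the \emph{target} $\med\{\alpha_n,w_n/c_n,\beta_n\}$, where $\med$ denotes the median. With selling back the firm stocks the target. With carry-over it stocks the larger of the target and $x_n$. A \emph{fixed-threshold policy} has one pair for each period. The pairs may depend on all costs, rates and distributions, but not on the initial or current state.

\section{The Single Period Problem with Weights}\label{sec:single}

Later periods affect the current decision through the marginal value of cash, which is lowest when the firm sells out. We first show that a single stock level does well for all such marginal values.

Let $D$ be IFR with distribution $F$. Let $u,o>0$, and put $g(z,d)=u\min\{z,d\}-o(z-d)^+$ and $S(z)=\int_0^z\bar F$. Fix $\hat z$ with $0<F(\hat z)<1$, and put
\[
t=\frac{oF(\hat z)}{u\bar F(\hat z)},\qquad v=v(z)=\frac{S(z)}{S(\hat z)} .
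\]
Let $\lambda$ be a measurable function with values in $[1,\varrho]$ that equals $1$ on $[\hat z,\infty)$. Define $L(z)=\bE[\lambda(D)g(z,D)]$.

\begin{lem}\label{lem:one}
i) There is a number $C\le1$, equal to $1$ if $\lambda\equiv1$, such that
\begin{align*}
L'(z)&\ge u\bar F(z)\max\{1-\varrho tv,\ C-tv\}&&\text{for } z\le\hat z,\\
L'(z)&\le u\bar F(z)\,(C-tv)&&\text{for } z\ge\hat z .
\end{align*}
ii) If $0<\kappa\le1-\max\{\varrho t-1,\,1-t,\,0\}^2$, then $L(\hat z)\ge\kappa L(z)$ for all $z\ge0$.
\end{lem}

The term $\varrho t-1$ accounts for ordering too much, and $1-t$ for ordering too little. They are equal at $t=2/(1+\varrho)$, where one may take $\kappa=K(\varrho)$.

\section{Hedged Myopic Policies for the Multiple Period Problem}\label{sec:multi}

All demands in this section are IFR. For $m>0$ define
\[
Z_n(r,m)=F_n^{-1}\Big(\frac{u_n^r}{u_n^r+m\,o_n^r}\Big).
\]
The \emph{pair with multiplier $m$} is $\alpha_n=Z_n(1+\ell_n,m)$, $\beta_n=Z_n(1+i_n,m)$. Its target always equals $Z_n(r,m)$ for some rate $r$ that supports it. This is clear when the firm borrows or deposits, and otherwise it follows from continuity in $r$.

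Policy (II) of KMS uses $m=1$. Their policy (I) does the same with $s_n$ replaced by $-h_n$ for $n<N$. The \emph{hedged policy} uses the multiplier $(1+\rho_n)/2$ in period $n$. It needs only the current period's data and the future interest rates.

\subsection{Selling Back to the Supplier}

Profits are reinvested, so one might expect the factors from Lemma~\ref{lem:one} to multiply over the periods. We avoid this by comparing the policy with an optimal firm in a smaller market. Let $V_n^S$ be the optimal expected terminal wealth from period $n$ with selling back, and $V_{N+1}^S(w)=w$. For $\kappa\in(0,1]$ put $U_n(w)=\kappa V_n^S(w/\kappa)$. By homogeneity, $U_n$ is the optimal value when every demand is multiplied by $\kappa$:
\begin{equation}\label{eq:U}
U_n(w)=\sup_{y\ge0}\bE\,U_{n+1}\big(\phi_n(w-c_ny)+R_n(y,\kappa D_n)\big).
\end{equation}

\begin{lem}\label{lem:U}
For $0\le n\le N$, the function $U_{n+1}$ is finite and concave, with slopes in $[b_n,b_n\rho_n]$. Moreover, $U_1(w)-B_1(w)\ge\kappa\,\Pi^S(w)$.
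\end{lem}

\begin{pro}\label{pro:compare}
Let $\kappa\in(0,1]$. Suppose that in every period $n$ the stock of a policy $\pi$ equals $Z_n(r,m)$, where $r$ supports that stock and
\[
\max\{\rho_n/m-1,\ 1-1/m,\ 0\}^2\le1-\kappa .
\]
Here $r$ and $m$ may depend on the state. Then $\Pi^\pi\ge\kappa\,\Pi^S$.
\end{pro}

\begin{thm}\label{thm:sell}
In the selling-back model with IFR demands, the hedged policy guarantees $K(\rho)$. If $\rho<2$, policy (II) guarantees $1-(\rho-1)^2$.
\end{thm}

\subsection{Carrying Inventory Over}

Without selling back, leftovers may force the firm above its target. This can hurt a myopic policy even when the two rates are equal, so we impose conditions of the type used in \cite{V}. Put
\[
\gamma_n=\frac{u_n^{1+i_n}\,o_n^{1+\ell_n}}{u_n^{1+\ell_n}\,o_n^{1+i_n}},\qquad\gamma=\max_n\gamma_n .
\]

\begin{thm}\label{thm:carry}
In the carry-over model with IFR demands, the following guarantees hold, even relative to $\Pi^S$.
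\begin{enumerate}
\item[i)] Each policy of Theorem~\ref{thm:sell} keeps its guarantee if its thresholds satisfy $D_n\ge\beta_n-\alpha_{n+1}$ almost surely for all $n<N$. It also keeps it if there are no holding costs and both threshold sequences are nondecreasing.
\item[ii)] The policy with multiplier $\rho$ in every period guarantees $1/\rho$ if both its threshold sequences are nondecreasing and $c_{n+1}\le c_n(1+i_n)$ for $n<N$.
\item[iii)] The base-stock policy $\alpha_n=\beta_n=Z_n(1+i_n,(1+\gamma\rho)/2)$ guarantees $K(\gamma\rho)$ if its levels are nondecreasing.
\end{enumerate}
\end{thm}

The conditions in ii) and iii) hold when costs, rates and demand distributions are stationary and $s\ge c-h$. In that case the selling-back bound of KMS satisfies $\Pi^S\le\rho\,\Pi^C$. The factor $\gamma$ does not compound. It is close to $1$ when one period's interest spread on a unit is small relative to the underage and overage costs.

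\section{Worst-Case Analysis of Fixed Thresholds}\label{sec:worst}

\subsection{One Main Season}

Fix $N$ and the interest rates. For small $\tau>0$, the instance $\mathcal A_\tau$ has $D_n\sim\mathcal U[n-1,n]$, no holding costs, $s=0$, and
\[
c_1=1,\quad p_1=\frac{1+\ell_1}{1-\tau};\qquad c_n=\frac{\tau^3}{n},\quad p_n=2(1+\ell_n)c_n\quad(n\ge2).
\]
Thus the first period has a thin margin, and the product is nearly worthless afterwards. For $\sigma\ge0$ put $w(\sigma)=-\sigma\tau^2/(1-\tau)$ and
\[
H_\sigma(t)=\min\{\rho t,\ t+(\rho-1)\sigma\}-\rho t^2/2 .
\]
This concave function is maximized at $t=\med\{1/\rho,\sigma,1\}$. Its maximum $H_\sigma^*$ lies between $H_0^*=1/(2\rho)$ and $H_1^*=\rho/2$.

\begin{lem}\label{lem:A}
In either model, a policy that starts from $w(\sigma)$ in $\mathcal A_\tau$ and first stocks $\tau t$ has
\[
\frac{\Pi^\pi(w(\sigma))}{b_1p_1\tau^2}\le H_\sigma(\min\{t,3\})+O(\tau),
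\]
uniformly in $\sigma$, $t$ and the policy. Equality holds if $t\le3$ and the later stocks are at most $N$. Hence the optimal gain, in the same units, is $H_\sigma^*+O(\tau)$.
\end{lem}

At $\sigma=0$, profits compound at the deposit rate and losses at the loan rate, so the firm wants $t=1/\rho$. At $\sigma=1$, profits repay a small debt. Both then compound at the loan rate, and the firm wants $t=1$. One threshold cannot serve both firms.

\begin{thm}\label{thm:limit} (\textbf{The limit of fixed thresholds}).\\
Fix $N\ge2$, the interest rates and $\varepsilon>0$. For all small $\tau$, the following hold for $\mathcal A_\tau$ in both models.
\begin{enumerate}
\item[i)] No fixed-threshold policy guarantees $K(\rho)+\varepsilon$.
\item[ii)] At $w=0$, the gain of each of policies (I) and (II), divided by the optimal gain, is within $\varepsilon$ of $1-(\rho-1)^2$.
\item[iii)] At $w=0$, the optimal first order, divided by that of policy (I), is within $\varepsilon$ of $1/\rho$.
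\end{enumerate}
\end{thm}

In $\mathcal A_\tau$, any multipliers give $\beta_n\le n\le\alpha_{n+1}$, and the unit costs decrease. So this instance meets the conditions of Theorem~\ref{thm:carry}, and the two sides match.

\begin{cor}\label{cor:exact}
Fix $N\ge2$ and the interest rates. Over selling-back instances with IFR demands, the best worst-case guarantee of fixed thresholds is exactly $K(\rho)$. For $\rho<2$, that of policy (II) is exactly $1-(\rho-1)^2$. The same is true over carry-over instances satisfying Theorem~\ref{thm:carry}(i). Over those satisfying Theorem~\ref{thm:carry}(ii), the best worst-case guarantee lies between $1/\rho$ and $K(\rho)<4/\rho$.
\end{cor}

\noindent\textbf{Remark.} Theorem 4 in the arXiv version of KMS states that policy (I) gives lower bounds for the optimal thresholds. Theorem~\ref{thm:limit}(iii) shows that this can fail for every $\rho>1$. The proof given there takes the marginal value of cash to rise with realized demand, whereas in $\mathcal A_\tau$ it falls.

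\subsection{Stationary Costs and Positive Net Worth}

The limit does not depend on initial debt or on falling prices. Fix stationary $p,c,i,\ell$ and numbers $d_1,\dots,d_N>0$. The instance $\mathcal B_h$ has $D_n\sim\mathcal U[0,d_n]$, holding cost $h$ and salvage value $s=c-h$.

\begin{thm}\label{thm:stat}
Let $a_n=b_nd_n(1+1/\rho_n)$ and $\bar K=\sum_na_nK(\rho_n)/\sum_na_n$. For every $\varepsilon>0$ and all large $h$, the following holds for $\mathcal B_h$ in both models. Every fixed-threshold policy earns at most $\bar K+\varepsilon$ times the optimal gain at some $w>0$.
\end{thm}

If $d_2,\dots,d_N$ are small relative to $d_1$, then $\bar K$ is close to $K(\rho)$. If demand is i.i.d., then $\bar K\le4\sum_n(b_n/\rho_n)/\sum_nb_n$. This tends to zero as $N$ grows, and does so exponentially when $i>0$. The holding cost required depends on $N$ and $\varepsilon$.

\section{Numerical Illustration}\label{sec:num}

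At $\rho=1.1$, the exact guarantees of policy (II) and the hedged policy in Corollary~\ref{cor:exact} are $99\%$ and about $99.77\%$. At $\rho=1.5$ they are $75\%$ and $96\%$. At $\rho=3$, policy (II) can lose money while the hedged policy retains $75\%$.

KMS test $p=2000$, $c=1000$, $h=500$, $s=600$, $i=1\%$, $\ell=15\%$ and $N=6$, for which $\rho\approx1.914$. For $n<N$, the odds of the two fractiles in a pair differ by the factor $\gamma_n\approx1.484$. The fractiles therefore differ by at most $(\sqrt{\gamma_n}-1)/(\sqrt{\gamma_n}+1)<0.1$. Since $\alpha_n$ is nondecreasing, Theorem~\ref{thm:carry}(i) covers their demands $\mathcal U[2,18]$, $\mathcal U[4,16]$ and $\mathcal U[6,14]$. It gives $90\%$ for the hedged policy and $16\%$ for policy (II), at every initial net worth. These are worst-case figures, and they do not rank the two policies on these particular instances.

\section{Model Extensions}\label{sec:ext}

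We consider two larger classes of policies and then drop the IFR assumption.

\subsection{Menus of Thresholds}

A \emph{$k$-menu policy} fixes $k$ threshold pairs for each period. It selects one of them by any measurable function of the current net worth.

\begin{thm}\label{thm:menu}
Fix $N\ge2$, the interest rates, $k\ge1$ and $\varepsilon>0$.
\begin{enumerate}
\item[i)] For small $\tau$, no $k$-menu policy guarantees $1-\frac{(\rho-1)^2}{4\rho^2k}+\varepsilon$ on $\mathcal A_\tau$, in either model.
\item[ii)] For stationary rates, there is an instance $\mathcal B_h$ on which no $k$-menu policy guarantees $8\rho^{-1/k}+\varepsilon$, in either model.
\item[iii)] Every selling-back instance with IFR demands has a $k$-menu policy that guarantees $1-\frac{4(\rho-1)^2}{\rho k}$.
\end{enumerate}
\end{thm}

For bounded $\rho$, parts i) and iii) determine the worst-case loss up to a constant factor. By part ii), with constant rates the menu must grow at least linearly in $N$ to guarantee any fixed positive fraction.

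\subsection{Thresholds Tuned to the Initial State}

A firm could choose its thresholds once, after seeing its initial net worth. For small spreads this does not improve the leading term $(\rho-1)^2/4$ of the worst-case loss.

\begin{pro}\label{pro:tuned}
Fix $N\ge3$, the interest rates and $\varepsilon>0$, and put $\Delta=1-1/\rho_2$. There are an instance with uniform demands and a single initial net worth at which, in both models, every fixed-threshold policy earns at most
\[
1-\frac{\Delta^2}{4}\cdot\frac{1-\sqrt\Delta}{1+\sqrt\Delta}+\varepsilon
\]
times the optimal gain.
\end{pro}

Here $\rho_2$ is arbitrarily close to $\rho$ when the spread in period 2 is small.

\subsection{Demand with an Atom at Zero}

Some assumption on the shape of demand is needed for any positive guarantee.

\begin{pro}\label{pro:atom}
Fix $N\ge2$, the interest rates and $\theta>0$. There is an instance with $D_1\in\{0,1\}$ and later demands uniform on which no fixed-threshold policy guarantees $\theta$, in either model.
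\end{pro}

\section{Concluding Remarks}\label{sec:conc}

For IFR demand, when leftovers do not obstruct the target, the worst-case cost of fixing the thresholds depends only on the compounded interest spread. The best guarantee is $4\rho/(1+\rho)^2$, and inflating the overage cost in the myopic fractiles attains it.

Two questions remain open. We have not found the exact constant for the stationary carry-over model with i.i.d.\ demand, where Theorems~\ref{thm:carry} and~\ref{thm:stat} leave a gap. Also, for large $\rho$, Theorem~\ref{thm:menu} places the menu size needed for a constant guarantee only between orders $\log\rho$ and $\rho$.

\begin{thebibliography}{99}
\bibitem{BC} Barlow, R. E., R. Campo. 1975. Total time on test processes and applications to failure data analysis. \emph{Reliability and Fault Tree Analysis}. SIAM, 451--481.
\bibitem{CCW} Chao, X., J. Chen, S. Wang. 2008. Dynamic inventory management with cash flow constraints. \emph{Naval Res. Logist.} 55, 758--768.
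\bibitem{CSSS} Chen, X., M. Sim, D. Simchi-Levi, P. Sun. 2007. Risk aversion in inventory management. \emph{Oper. Res.} 55, 828--842.
\bibitem{CR} Chen, Z., R. Rossi. 2019. A dynamic ordering policy for a stochastic inventory problem with cash constraints. arXiv:1912.07438.
\bibitem{EGS} Eeckhoudt, L., C. Gollier, H. Schlesinger. 1995. The risk-averse (and prudent) newsboy. \emph{Management Sci.} 41, 786--794.
\bibitem{FSS} Froot, K. A., D. S. Scharfstein, J. C. Stein. 1993. Risk management: Coordinating corporate investment and financing policies. \emph{J. Finance} 48, 1629--1658.
\bibitem{GCS} Gong, X., X. Chao, D. Simchi-Levi. 2014. Dynamic inventory control with limited capital and short-term financing. \emph{Naval Res. Logist.} 61, 184--201.
\bibitem{Hu} Hu, M. 2026. A tight $\sqrt2$ guarantee for base stock and a 1.6 guarantee for $(r,Q)$ policies in continuous-review lost-sales inventory systems. arXiv:2610.34576.
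\bibitem{KMS} Katehakis, M. N., B. Melamed, J. Shi. 2016. Cash-flow based dynamic inventory management. \emph{Production Oper. Management} 25, 1558--1575. We refer to the version arXiv:1509.06460.
\bibitem{LL} Leshno, M., H. Levy. 2002. Preferred by ``all'' and preferred by ``most'' decision makers: Almost stochastic dominance. \emph{Management Sci.} 48, 1074--1085.
\bibitem{LPRS} Levi, R., M. P\'al, R. O. Roundy, D. B. Shmoys. 2007. Approximation algorithms for stochastic inventory control models. \emph{Math. Oper. Res.} 32, 284--302.
\bibitem{LS} Luo, W., K. H. Shang. 2019. Managing inventory for firms with trade credit and deficit penalty. \emph{Oper. Res.} 67, 468--478.
\bibitem{V} Veinott, A. F. 1965. Optimal policy for a multi-product, dynamic, nonstationary inventory problem. \emph{Management Sci.} 12, 206--222.
\bibitem{WW} Wang, C. X., S. Webster. 2009. The loss-averse newsvendor problem. \emph{Omega} 37, 93--105.
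\end{thebibliography}

\section{Appendix}

\noindent\textbf{Proof of Lemma \ref{lem:one}.}
We have $F(z)=\int_0^z(f/\bar F)\,dS$, so $F/S$ is a running average of the failure rate and is nondecreasing. Hence, for $z\le\hat z$,
\[
oF(z)\le oF(\hat z)v=ut\bar F(\hat z)v\le ut\bar F(z)v,
\]
and both inequalities are reversed for $z\ge\hat z$. Let $e=\bE[\lambda(D)-1]\ge0$ and define $C\le1$ by $oe=u(1-C)\bar F(\hat z)$. Then $oe\le u(1-C)\bar F(z)$ for $z\le\hat z$, with the reverse for $z\ge\hat z$. Now
\[
L'(z)=u\,\bE[\lambda(D);D>z]-o\,\bE[\lambda(D);D\le z].
\]
This is at least $u\bar F(z)-o\min\{\varrho F(z),F(z)+e\}$ for every $z$. For $z\ge\hat z$ it equals $u\bar F(z)-oF(z)-oe$. Part i) follows.

For part ii), we integrate using $\bar F(z)\,dz=S(\hat z)\,dv$ and $L(0)=0$. First let $z\le\hat z$, and write
\[
L(\hat z)-\kappa L(z)=(1-\kappa)\int_0^zL'+\int_z^{\hat z}L' .
\]
If $\varrho t\le1$, both integrals are nonnegative. If $\varrho t>1$, part i) gives
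\[
\frac{L(\hat z)-\kappa L(z)}{uS(\hat z)}\ge1-\frac{\varrho t}2-\kappa\Big(v-\frac{\varrho tv^2}2\Big)\ge\frac{1-(\varrho t-1)^2-\kappa}{2\varrho t}\ge0 .
\]
In particular, $L(\hat z)\ge0$.

Next let $z\ge\hat z$, and write $L(\hat z)-\kappa L(z)=(1-\kappa)\int_0^{\hat z}L'-\kappa\int_{\hat z}^zL'$. For every $\kappa\in(0,1]$, part i) gives
\begin{equation}\label{eq:right}
\frac{L(\hat z)-\kappa L(z)}{uS(\hat z)}\ge C-\frac t2-\kappa\Big(Cv-\frac{tv^2}2\Big).
\end{equation}
If $C\le t$, then $L'\le0$ beyond $\hat z$, so $\kappa L(z)\le\kappa L(\hat z)\le L(\hat z)$. If $t<C\le1$, the right side of \eqref{eq:right} is at least $\frac{C^2}{2t}[1-(1-t/C)^2-\kappa]$. This is nonnegative because $0<1-t/C\le1-t$. \hfill\qedsymbol

\bigskip\noindent\textbf{Proof of Lemma \ref{lem:U}.}
Use backward induction in \eqref{eq:U}. Finiteness follows from \eqref{eq:sandwich}. The argument of $U_{n+1}$ is jointly concave in $(w,y)$, and $U_{n+1}$ is increasing and concave, so $U_n$ is concave. For fixed $y$, the slopes in $w$ lie between $(1+i_n)b_n=b_{n-1}$ and $(1+\ell_n)b_n\rho_n=b_{n-1}\rho_{n-1}$. The supremum preserves these bounds.

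For $\kappa=1$, the slope bounds give $V_1^S(w+a)\ge V_1^S(w)+B_1(a)$ for all real $a$. Taking $a=w/\kappa-w$ yields $U_1(w)\ge\kappa V_1^S(w)+(1-\kappa)B_1(w)$. \hfill\qedsymbol

\bigskip\noindent\textbf{Proof of Proposition \ref{pro:compare}.}
Fix a period $n$ and a state with net worth $w$ and stock $\hat z=Z_n(r,m)$. Write $g=g_n^r$, so that $t=1/m$ in Lemma~\ref{lem:one}. For $a\in(0,1]$ put
\[
G^a(y)=\bE\,U_{n+1}\big(\phi_n(w-c_ny)+R_n(y,aD_n)\big).
\]
If demand is $d$, the policy's next net worth is $rw+g(\hat z,d)$. This is nondecreasing in $d$ and constant for $d\ge\hat z$. Write the right derivative of $U_{n+1}$ at that point as $\lambda_0\lambda(d)$, with $\lambda(\hat z)=1$. By Lemma~\ref{lem:U}, $\lambda$ has values in $[1,\rho_n]$ and equals $1$ on $[\hat z,\infty)$.

By \eqref{eq:lin} and homogeneity, the argument of $U_{n+1}$ in $G^a(y)$ is at most $rw+a\,g(y/a,D_n)$. The tangent inequality for $U_{n+1}$ therefore gives
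\begin{equation}\label{eq:tangent}
G^a(y)-G^1(\hat z)\le\lambda_0\,[\,aL(y/a)-L(\hat z)\,].
\end{equation}
For $a=\kappa$ the right side is nonpositive by Lemma~\ref{lem:one}(ii). Hence $U_n(w)=\sup_yG^\kappa(y)\le G^1(\hat z)$. So $\bE U_n(w_n)$ is nondecreasing in $n$ under the policy, and $\bE w_{N+1}\ge U_1(w_1)$. Lemma~\ref{lem:U} completes the proof. \hfill\qedsymbol

\bigskip\noindent\textbf{Proof of Theorem \ref{thm:sell}.}
Apply Proposition~\ref{pro:compare}. For $m=(1+\rho_n)/2$ the maximum there equals $(\rho_n-1)/(\rho_n+1)\le(\rho-1)/(\rho+1)$. For $m=1$ it equals $\rho_n-1\le\rho-1$. \hfill\qedsymbol

\bigskip\noindent\textbf{Proof of Theorem \ref{thm:carry}.}
\emph{Part i).} It suffices to show by induction that the stock equals the target. Under the first condition, $x_{n+1}\le(\beta_n-D_n)^+\le\alpha_{n+1}$. Under the second, if $z_n=\alpha_n$ then again $x_{n+1}\le\alpha_{n+1}$. Otherwise $z_n\le\min\{w_n/c_n,\beta_n\}$, so $w_{n+1}\ge c_{n+1}x_{n+1}$ and $x_{n+1}\le\min\{w_{n+1}/c_{n+1},\beta_{n+1}\}$. In each case $x_{n+1}$ is at most the next target.

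\emph{Part ii).} Take $\kappa=1/\rho$. Since $\beta_n$ is nondecreasing, $x_n\le\beta_n$ always. For $n\le N$, let $\delta_n=(c_nx_n-w_n)^+$ if $x_n>\alpha_n$, and $\delta_n=0$ otherwise. Let $\delta_{N+1}=0$, and define
\[
\Phi_n=U_n(w_n+\delta_n)-b_{n-1}\rho_{n-1}\delta_n .
\]
Then $\Phi_1=U_1(w_1)$ and $\Phi_{N+1}=w_{N+1}$. By Lemma~\ref{lem:U}, it suffices to show that $\bE\Phi_n$ is nondecreasing.

Fix a state in period $n$ and put $w=w_n+\delta_n$. The actual stock $\hat z$ is the target for net worth $w$. Indeed, if $\delta_n=0$ then $x_n$ is at most the target, and if $\delta_n>0$ then $\hat z=x_n=w/c_n\in(\alpha_n,\beta_n]$. Choose $r$ that supports $\hat z$ at net worth $w$, with $\hat z=Z_n(r,\rho)$. Write $g,u,o$ for $g_n^r,u_n^r,o_n^r$. Then
\[
w_{n+1}=rw+g(\hat z,D_n)-(1+\ell_n)\delta_n .
\]
Let $h=h_n$ if $n<N$ and $h=0$ if $n=N$. The assumption on unit costs gives $o\ge h$. We claim that
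\[
\delta_{n+1}\le(1+\ell_n)\delta_n+hx_{n+1}.
\]
If $\delta_{n+1}>0$, then $\hat z\ge x_{n+1}>\alpha_{n+1}\ge\alpha_n$, so $c_n\hat z\le w$. Thus $rw+g(\hat z,D_n)\ge(c_{n+1}-h)x_{n+1}$, which proves the claim.

By the slope bound, $U_{n+1}(w_{n+1}+\delta)-b_n\rho_n\delta$ is nonincreasing in $\delta$. The claim therefore gives
\[
\Phi_{n+1}\ge U_{n+1}(\tilde w)-b_n\rho_nhx_{n+1}-b_{n-1}\rho_{n-1}\delta_n,
\]
where $\tilde w=rw+u\min\{\hat z,D_n\}-(o-h)x_{n+1}$. The quantity $\tilde w$ is nondecreasing in $D_n$ and constant for $D_n\ge\hat z$. Write the right derivative of $U_{n+1}$ at $\tilde w$ as $\lambda_0\lambda(D_n)$, as before, and note that $b_n\rho_n\le\rho\lambda_0$. By \eqref{eq:lin}, \eqref{eq:U} and the tangent inequality at $\tilde w$, it remains to show, for all $z\ge0$, that
\begin{equation}\label{eq:goal}
\kappa\,\bE[\lambda g(z,D_n)]\le\bE\big[\lambda u\min\{\hat z,D_n\}-(\lambda(o-h)+\rho h)x_{n+1}\big].
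\end{equation}

Put $X=u\bE[(\lambda-1)D_n]\ge0$ and $q=o\,\bE x_{n+1}/(uS(\hat z))$. The right side of \eqref{eq:goal} is at least $X+uS(\hat z)(1-\rho q)$. Since $g(z,d)\le ud$, the left side is at most $X+\kappa\bE g(z,D_n)$. Also $\bE g(\hat z,D_n)=uS(\hat z)(1-q)$. Integrating Lemma~\ref{lem:one}(i) with constant weight and $t=1/\rho$ gives
\[
q\le\frac t2,\qquad \bE g(z,D_n)\le uS(\hat z)\Big(1-q+\frac{(1-t)^2}{2t}\Big).
\]
Finally, $1-\rho q-\kappa\big(1-q+\frac{(1-t)^2}{2t}\big)$ is decreasing in $q$ and vanishes at $q=t/2$. This proves \eqref{eq:goal}.

\emph{Part iii).} Let $m=(1+\gamma\rho)/2$. The levels are nondecreasing, so the stock is always $Z_n(1+i_n,m)=Z_n(1+\ell_n,m/\gamma_n)$. One of these two rates supports it. In either case the maximum in Proposition~\ref{pro:compare} is at most $(\gamma\rho-1)/(\gamma\rho+1)$. \hfill\qedsymbol

\bigskip\noindent\textbf{Proof of Lemma \ref{lem:A}.}
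Applying \eqref{eq:sandwich} in periods $n\ge2$ gives
\begin{equation}\label{eq:tail}
w_{N+1}\le B_2(w_2)+O(\tau^3),
\end{equation}
with equality if the stocks in those periods are at most $N$. Put $\psi(a)=\min\{a,\rho a\}$, so that $B_2=b_1\psi$. In period 1 the loan rate applies, and $p_1-(1+\ell_1)=p_1\tau$. Hence
\[
w_2=p_1\tau^2(t-\sigma-Y),\qquad Y=(1-c_2/p_1)\,\tau^{-2}(\tau t-D_1)^+ .
\]
Also $B_1(w(\sigma))=-b_1p_1\tau^2\rho\sigma$. So the normalized gain is at most $\Gamma(t)+O(\tau)$, with equality in the case just described, where
\[
\Gamma(t)=\bE\psi(t-\sigma-Y)+\rho\sigma .
\]
For $t\le3$ we have $\bE Y=t^2/2+O(\tau^3)$ and $\bP(Y>0)=\tau t$. For every real $a$,
\[
0\le\psi(a-Y)-\psi(a)+\rho Y\le(\rho-1)a^+{\bf 1}_{\{Y>0\}} .
\]
Taking $a=t-\sigma\le3$ gives $\Gamma(t)=H_\sigma(t)+O(\tau)$ on $[0,3]$, uniformly in $\sigma$. Finally, $\Gamma$ is concave, $\Gamma(0)=0$, and $\Gamma(3)\le-3\rho/2+O(\tau)<0$. So $\Gamma(t)\le\Gamma(3)$ for $t\ge3$. \hfill\qedsymbol

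\bigskip\noindent\textbf{Proof of Theorem \ref{thm:limit} and Corollary \ref{cor:exact}.}
A fixed-threshold policy stocks $\alpha_1$ at every $w\le0$. Let $t=\min\{\alpha_1/\tau,3\}$. By Lemma~\ref{lem:A}, up to $O(\tau)$, its ratios to the optimal gain at $w(0)$ and $w(1)$ are at most
\[
H_0(t)/H_0^*=1-(\rho t-1)^2\qquad\text{and}\qquad H_1(t)/H_1^*\le1-(1-t)^2 .
\]
If $t\ge2/(1+\rho)$, the first is at most $K(\rho)$. Otherwise the second is. This proves i).

Policy (I) has $\alpha_1=\tau$ and policy (II) has $\alpha_1=\tau/(1-c_2/p_1)$. Their later stocks are at most $N$, so the equality case of Lemma~\ref{lem:A} gives ii). An optimal first order $\tau t$ at $w=0$ satisfies $H_0(\min\{t,3\})\ge H_0^*-O(\tau)$. Hence $t\to1/\rho$, which gives iii). The corollary follows by combining i) and ii) with Theorems~\ref{thm:sell} and~\ref{thm:carry}. \hfill\qedsymbol

\bigskip\noindent\textbf{Proof of Theorem \ref{thm:stat}.}
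Write $u=p-c(1+i)$, $o=h+ci$ and $g(z,d)=uz-(u+o)(z-d)^+$. Steps 1 and 2 apply to every menu policy. Their error terms are uniform over such policies and over $w$ in compact subsets of $(0,\infty)$.

\emph{Step 1: large stocks lose money.} The gain equals $\sum_n\bE\Gamma_n$, where $\Gamma_n$ is the conditional mean of $B_{n+1}(w_{n+1})-B_n(w_n)$ given the state in period $n$. By \eqref{eq:sandwich} and the tangent inequality for $B_{n+1}$ at $\phi_n(w_n)$, a stock $z$ gives $\Gamma_n\le\lambda\,\bE g(z,D_n)$ for some $\lambda\in[b_n,b_n\rho_n]$. The function $\bE g(z,D_n)$ is concave, vanishes at $0$, decreases beyond $d_n$, and is at most $uz-hz^2/(2d_n)$ on $[0,d_n]$. So there are constants $A>0$ and $T\ge u\max_nd_n$, independent of $h$ and $w$, such that for large $h$
\[
\Gamma_n\le A/h\ \text{ always},\qquad \Gamma_n\le-4NA/h\ \text{ if }z_n>T/h .
\]
Call the trajectory on which the firm sells out in every period the \emph{sell-out path}. It is deterministic. If its stocks before period $n$ are at most $T/h$, the firm is on it in period $n$ with probability $1-O(1/h)$, and there $x_n=0$ and $w_n=(1+i)^{n-1}w+O(1/h)$. If some stock on this path exceeds $T/h$, the first such state contributes at most $-2NA/h$ to the gain. All other contributions total at most $NA/h$, so the gain is negative.

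\emph{Step 2: small stocks.} Otherwise write the stocks on the path as $z_n=ud_nt_n/h\le T/h$. On the path the firm deposits, so $w_{n+1}=a-(u+o)(z_n-D_n)^+$, where $a=(1+i)w_n+uz_n>0$. Direct integration gives
\[
\Gamma_n=b_n\Big[uz_n-\frac{(u+o)z_n^2}{2d_n}-(\rho_n-1)\frac{[((u+o)z_n-a)^+]^2}{2(u+o)d_n}\Big].
\]
States off the path contribute at most $O(h^{-2})$. Therefore, as $h\to\infty$,
\begin{equation}\label{eq:B}
h\,\Pi^\pi(w)\le u^2\sum_nb_nd_n\,Q_n(t_n)+o(1),
\end{equation}
where
\[
Q_n(t)=t-\frac{t^2}2-\frac{\rho_n-1}2\,[(t-\sigma_n)^+]^2,\qquad\sigma_n=\frac{(1+i)^nw}{ud_n}.
\]
For a base-stock policy with levels at most $T/h$, \eqref{eq:sandwich} gives $|\Gamma_n|=O(1/h)$ in every reachable state. So \eqref{eq:B} is then an equality. Each $Q_n$ is maximized in $[0,1]$. Hence $h$ times the optimal gain is at least $u^2\sum_nb_nd_n\max Q_n-o(1)$ in both models.

\emph{Step 3: two net worths.} Take a small $w'>0$, and take $w''$ so large that every $\sigma_n\ge1$. At $w''$ we have $Q_n(t)\le t-t^2/2$ and $\max Q_n=1/2$. At $w'$ we have
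\[
0\le Q_n(t)-(t-\rho_nt^2/2)\le(\rho_n-1)\sigma_nt,
\]
so $\max Q_n\ge1/(2\rho_n)$.

Consider a fixed-threshold policy. If some $\beta_n>T/h$, then at the first such $n$ the stock on the sell-out path exceeds $T/h$, and the gain is negative. Otherwise the policy stocks $\beta_n$ on the paths from both $w'$ and $w''$. Since $2t-(1+\rho_n)t^2/2\le2/(1+\rho_n)$, the sum of its two gains, multiplied by $h/u^2$, is at most
\[
\sum_n\frac{2b_nd_n}{1+\rho_n}+O(w')+o(1)=\frac12\sum_na_nK(\rho_n)+O(w')+o(1).
\]
The corresponding sum of optimal gains is at least $\frac12\sum_na_n-o(1)$. The smaller of the two ratios is at most the ratio of the sums. Choose $w'$ small and then $h$ large. \hfill\qedsymbol

\bigskip\noindent\textbf{Proof of Theorem \ref{thm:menu}.}
\emph{Part i).} Put $\Delta=1-1/\rho$ and $M(t)=\int_0^t(\min\{1-a,\,a-1/\rho\})^+\,da$. The range of $M$ is $[0,\Delta^2/4]$, and $M$ is constant on each side of $[1/\rho,1]$. The derivative $H_\sigma'(a)$ equals $\rho(1-a)$ for $a<\sigma$ and $1-\rho a$ for $a>\sigma$. So $|H_\sigma'|\ge\rho M'$. Integrating from the maximizer $\med\{1/\rho,\sigma,1\}$ gives
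\begin{equation}\label{eq:M}
H_\sigma^*-H_\sigma(t)\ge\rho\,|M(t)-M(\sigma)|\qquad(\sigma,t\ge0).
\end{equation}
Let the lower thresholds on the first menu be $\tau t_1,\dots,\tau t_k$. Some $\sigma$ satisfies $|M(t_j)-M(\sigma)|\ge\Delta^2/(8k)$ for all $j$. Since $H_\sigma^*\le\rho/2$, Lemma~\ref{lem:A} bounds the ratio at $w(\sigma)$ by $1-\Delta^2/(4k)+O(\tau)$.

\emph{Part ii).} Take $d_1=1$, then $d_2,\dots,d_N$ small, then $h$ large. Let $w$ vary so that $\sigma=\sigma_1$ ranges over $[1/\rho,1]$. Then $\max Q_1\ge Q_1(\sigma)\ge\sigma/2$, and each later term in \eqref{eq:B} is at most $u^2b_nd_n/2$. Put $\theta=8\rho^{-1/k}+\varepsilon/2$, and suppose that a menu guarantees $\theta+\varepsilon/2$.

By Steps 1 and 2 of the preceding proof, for each $\sigma$ the first stock is one of the $k$ upper thresholds $ut_j/h$, and it satisfies $Q_1(t_j)\ge\theta\sigma/2$. Since $Q_1(t)\le t$, this requires $t_j\ge\theta\sigma/2$. For $t>4\sigma\ge4/\rho$ we have
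\[
Q_1(t)\le t-\frac\rho2(t-\sigma)^2<t-\frac9{32}\rho t^2<0,
\]
so it also requires $t_j\le4\sigma$. Hence the $k$ intervals $[t_j/4,2t_j/\theta]$ cover $[1/\rho,1]$. This gives $(8/\theta)^k\ge\rho$, contrary to the choice of $\theta$.

\emph{Part iii).} For $k=1$ use Theorem~\ref{thm:sell}. For $k\ge2$ put
\[
\eta=\frac{2(\rho-1)^2}{\rho(k-1)}\le\frac{4(\rho-1)^2}{\rho k},\qquad\kappa=\frac1{1+\eta}\ge1-\eta .
\]
Use the pairs with equally spaced multipliers $\rho=m_1>\dots>m_k=1$. In a given state let $z^1\le\dots\le z^k$ be their targets, with $z^j=Z_n(r_j,m_j)$ supported by $r_j$. Define $G^a$ as in the proof of Proposition~\ref{pro:compare}, and let $L_j$ be the function $L$ built there from $\hat z=z^j$. The policy selects the first $j$ that maximizes $G^1(z^j)$. As in that proof, it suffices to show $G^\kappa(y)\le\max_jG^1(z^j)$ for all $y$.

Suppose that this fails for some $y$. Since $G^1\ge G^\kappa$, inequality \eqref{eq:tangent} gives
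\begin{equation}\label{eq:contra}
L_j(y)>L_j(z^j)\quad\text{and}\quad\kappa L_j(y/\kappa)>L_j(z^j)\qquad\text{for all }j .
\end{equation}
By Lemma~\ref{lem:one}(i), $L_1$ is nondecreasing on $[0,z^1]$, so $y>z^1$. Let $j$ be the last index with $z^j<y$, and apply Lemma~\ref{lem:one}(i) at $z^j$, where $t=1/m_j$. The first inequality in \eqref{eq:contra} forces $t<C\le1$. Thus $j<k$ and $z^j<y\le z^{j+1}$.

A strictly larger stock has a supporting rate at least as large, so $r_j\le r_{j+1}$. Put $\nu=\kappa S(y/\kappa)/S(z^j)$. The function $S$ is concave with $S(0)=0$, the ratio $F/S$ is nondecreasing, and the odds $F/\bar F$ at $Z_n(r,m)$ equal $u_n^r/(m\,o_n^r)$. Hence
\[
\nu\le\frac{S(z^{j+1})}{S(z^j)}\le\frac{F(z^{j+1})/\bar F(z^{j+1})}{F(z^j)/\bar F(z^j)}\le\frac{m_j}{m_{j+1}} .
\]
At $z=y/\kappa$, the right side of \eqref{eq:right} equals
\[
-(C-t)(\nu-1)+\frac t2(\nu-1)^2+\frac t2\eta\nu^2 .
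\]
This is nonnegative if $\nu\le1$. It is also nonnegative if $\nu>1$, because then
\[
(C-t)(\nu-1)\le t\nu^2(m_j-1)\Big(1-\frac1\nu\Big)\le t\nu^2\,\frac{m_j-1}{m_j}\,(m_j-m_{j+1})\le\frac t2\eta\nu^2 .
\]
This contradicts the second inequality in \eqref{eq:contra}. \hfill\qedsymbol

\bigskip\noindent\textbf{Proof of Proposition \ref{pro:tuned}.}
Let periods $2,\dots,N$ form the instance $\mathcal A_\tau$, so that Lemma~\ref{lem:A} and \eqref{eq:M} apply with $\rho_2$ in place of $\rho$. In period 1 take $c_1=h_1=1$, $D_1\sim\mathcal U[0,\tau^3]$ and $p_1=\sqrt\Delta/(\tau(1-\tau))$. Put $\sigma_0=1-\Delta/2+\sqrt\Delta/2$, and start from $w_1=w(\sigma_0)/(1+\ell_1)$.

Let $\sigma=\sigma_0-\sqrt\Delta\,D_1/\tau^3$. This variable is positive, and it is uniform on an interval of length $\sqrt\Delta$ with the same midpoint as $[1/\rho_2,1]$. By \eqref{eq:sandwich}, $w_2\le w(\sigma)$, with equality up to $O(\tau^3)$ if $z_1=\tau^3$. The bound on terminal wealth in the proof of Lemma~\ref{lem:A} remains valid for a lower net worth and any initial inventory.

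A firm can stock $\tau^3$, then $\tau\med\{1/\rho_2,\sigma,1\}$, and then stop ordering. So the optimal gain, in the units of Lemma~\ref{lem:A}, is at least $G-O(\tau)$, where
\[
G=\bE[H_\sigma^*+\rho_2(\sigma_0-\sigma)]\le\rho_2(1+\sqrt\Delta)/2 .
\]
Under fixed thresholds, the stock in period 2 is $\alpha_2$ or $\max\{\alpha_2,(z_1-D_1)^+\}$. In either case it is within $\tau^3$ of a deterministic number $\tau t$. By Lemma~\ref{lem:A} and \eqref{eq:M}, the gain is at most $G-\rho_2\bE|M(t)-M(\sigma)|+O(\tau)$. The variable $M(\sigma)$ takes each of the values $0$ and $\Delta^2/4$ with probability $(1-\sqrt\Delta)/2$. Hence $\bE|M(t)-M(\sigma)|\ge(1-\sqrt\Delta)\Delta^2/8$. Divide by $G-O(\tau)$ and take $\tau$ small. \hfill\qedsymbol

\bigskip\noindent\textbf{Proof of Proposition \ref{pro:atom}.}
Change the first period of $\mathcal A_\tau$ as follows. Let $D_1$ be $0$ or $1$ with equal probabilities. Put $o=1+\ell_1-c_2$, $u=\sqrt\rho\,o$ and $p_1=1+\ell_1+u$. At any $w\le0$, a fixed-threshold policy stocks $\alpha_1$. Its first-period profit is $-o\alpha_1$ if $D_1=0$, and at most $u\alpha_1$ if $D_1=1$.

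By \eqref{eq:tail}, its gain at $w=-u$ is at most $\frac12b_1\rho(u-o)\alpha_1+O(\tau^3)$. Stocking one unit and never ordering again earns $\frac12b_1\rho(u-o)-O(\tau^3)$ there. A guarantee $\theta$ therefore requires $\alpha_1\ge\theta-O(\tau^3)$. But the gain at $w=0$ is at most $\frac12b_1(u-\rho o)\alpha_1+O(\tau^3)$, which is then negative for small $\tau$. \hfill\qedsymbol

\end{document}
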